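# Reward Calibration Across Mini-Batches: Logarithmic Batch Sizes and the Limits of Wendel's Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical reward calibration is feasible only if the target moment lies in the convex hull of the sampled statistics. For $m$ constraints and a target of halfspace depth $\alpha$, this can require order $m/\alpha$ samples (Saravanan and Salla, 2026). We ask what happens when the sample is split into $K$ batches of size $n$ that share one tilt parameter but are normalized separately. We prove that exact calibration is feasible with high probability once $nK\gtrsim m/\alpha$ and $n\gtrsim\log(2K)/\alpha$, with no moment assumptions. Both conditions are necessary in the worst case. The required batch size is therefore logarithmic in the number of constraints. For symmetric statistics, Wendel's threshold of $2m$ samples persists for all laws exactly when $n/\log m\to\infty$. For a fixed batch size $n\ge2$, the worst-case sample complexity is instead $m^{n/(n-1)}$ up to logarithmic factors. The main tool is a dimension-free theorem on random partitions of a point set.

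## 1 INTRODUCTION

Calibrating a generative model $P_0$ means finding the distribution nearest to it in KL divergence under which a statistic $T:\mathcal X\to\mathbb R^m$ has a prescribed mean $\mu$. *Reward calibration* estimates the resulting exponential tilt from samples of $P_0$ (Smith et al., 2025). Saravanan and Salla (2026) study when this estimate exists. The sample hull must contain $\mu$, which takes $O(m/\alpha)$ samples at depth $\alpha$ (Hayakawa et al., 2023) and about $2m$ samples under symmetry (Wendel, 1962). They add a ridge penalty to handle infeasible samples, at the price of a nonzero moment residual.

That analysis normalizes the weights over the whole sample. Mini-batch training normalizes them within each batch, and so optimizes a different objective with a smaller feasible region. This raises a question: *how large must each batch be for exact calibration to remain feasible?*

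Existing results cover two extremes. Bounds for a single hull (Hayakawa et al., 2023; Leroux, 2023) and random Tverberg partitions (Soberón, 2018) place a point in the hull of every batch, which generically requires $n>m$. As $K\to\infty$ for a fixed integrable law, the average of the batch hulls converges to the expected convex hull (Artstein and Vitale, 1975), but this gives no sample bound that is uniform over laws. Hayakawa (2026) obtains approximation bounds from hulls of sample averages, whereas our problem concerns exact membership in an average of hulls. We know of no earlier distribution-free sample bound for it when $n\le m$.

**Contributions.** (i) We show that a point set of constant relative depth stays feasible after random division into batches of logarithmic size, in any dimension. (ii) We determine the worst-case feasible range of $(n,K,m,\alpha)$ up to absolute constants. (iii) We identify the batch sizes that preserve Wendel's threshold, including its constant. (iv) We find the exponent $n/(n-1)$ that governs fixed batch sizes.

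## 2 SETUP: CALIBRATION WITH PER-BATCH NORMALIZATION

Draw $N=nK$ independent samples $X_{ki}\sim P_0$, where $k\le K$ indexes batches and $i\le n$. Put $t_{ki}=T(X_{ki})$ and $Z_{ki}=t_{ki}-\mu$, and write $Z$ for a generic copy of $Z_{ki}$. Averaging the empirical dual over batches gives

$$\max_{\eta\in\mathbb R^m}\ \eta^\top\mu-\frac1K\sum_{k=1}^K\log\Big(\frac1n\sum_{i=1}^n e^{\eta^\top t_{ki}}\Big).\tag{1}$$

Its first-order condition says that the per-batch softmax weights satisfy

$$\frac1K\sum_{k,i}w_{ki}t_{ki}=\mu,\qquad w_{ki}\ge0,\qquad \sum_i w_{ki}=1\ \text{ for every }k.\tag{2}$$

We call the sample *feasible* if (2) has a solution.

**Lemma 1** (Feasibility and the average hull)**.** *The following are equivalent:*

1. *the sample is feasible;*
2. *$\mu$ lies in the Minkowski average $\mathcal S:=\frac1K\sum_k\operatorname{conv}\{t_{k1},\dots,t_{kn}\}$;*
3. *$\sum_k\max_i u^\top Z_{ki}\ge0$ for every $u\in\mathbb R^m$;*
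4. *the objective in (1) is bounded above.*

*If $Z$ has a density, then almost surely on this event (1) has a maximizer.*

The proof is in Appendix A. Let $p_{n,K}$ be the probability of feasibility, and let

$$\alpha:=\inf_{\|u\|=1}\mathbb P(u^\top Z\ge0)$$

be the halfspace depth of the target. Since $\mathcal S$ lies in the hull of the pooled sample, $p_{n,K}\le p_{N,1}$.

## 3 A DIMENSION-FREE REBALANCING THEOREM

For deterministic vectors $z_1,\dots,z_N\in\mathbb R^m$, define the depth count

$$D(z):=\min_{\|u\|=1}\#\{i:u^\top z_i\ge0\}.$$

**Theorem 1** (Random batches can be balanced exactly)**.** *For every $\gamma\in(0,1]$ there are $c,C>0$, depending only on $\gamma$, with the following property. Let $N=nK$, $D(z)\ge\gamma N$ and $n\ge C\log(2K)$. Fix numbers $e_1,\dots,e_K\in[-cn,cn]$. Partition $\{1,\dots,N\}$ uniformly at random into batches $B_1,\dots,B_K$ of size $n$. With probability at least $1-e^{-cn}$, there exist $s>0$ and $w\in[0,2]^N$ such that*

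$$\sum_{i=1}^N w_iz_i=0,\qquad\sum_{i\in B_k}w_i=s+e_k\quad\text{for every }k.\tag{3}$$

Taking $e=0$ and dividing by $s$ gives feasibility. The dimension and the lengths of the vectors play no role.

Depth alone supplies bounded weights with $\sum_i w_iz_i=0$, and their batch totals are approximately equal. The difficulty is to make the totals exactly equal, since a small relative error on long vectors may exceed everything the short vectors can cancel. We cut the batches into blocks of constant size and show that, for most blocks, the block's total can be changed cheaply while all other totals stay fixed. The proof is in Appendix B.

## 4 FEASIBILITY THEORY: DEPTH AND THE BATCH SIZE

**Theorem 2** (Depth controls mini-batch feasibility)**.** *There are absolute constants $c,C>0$ such that, for every law of $Z$ in $\mathbb R^m$ with depth $\alpha>0$,*

$$n\ge\frac{C\log(2K)}{\alpha}\quad\text{and}\quad nK\ge\frac{Cm}{\alpha}\qquad\Longrightarrow\qquad p_{n,K}\ge1-e^{-c\alpha n}.\tag{4}$$

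*Conversely, let $0<\alpha\le1/2$. If $p_{n,K}\ge1/2$ for every law of depth $\alpha$ in $\mathbb R^m$, then*

$$n\ge\frac{\log(2K)}{4\alpha}\quad\text{and}\quad nK\ge\frac{m}{4\alpha}.\tag{5}$$

Optimizing over $K$, the smallest batch size that works for all laws of depth $\alpha\le1/2$ is

$$n\asymp\frac{\log(2m)}{\alpha}.$$

It is attained with $K\asymp m/\log(2m)$, so the total sample size is still $O(m/\alpha)$. If $Z$ has a density and $n\le m$, then almost surely no individual batch hull contains $\mu$. Under (4), a single shared tilt nevertheless matches $\mu$ exactly with high probability.

The proof is in Appendix C.

## 5 SYMMETRIC STATISTICS: WHEN WENDEL'S THRESHOLD SURVIVES

Let $p^{\rm sym}_{n,K}(m)$ be the infimum of $p_{n,K}$ over laws on $\mathbb R^m$ that have a density and satisfy $Z\overset d=-Z$. For $K=1$, all these laws have the same feasibility probability,

$$p_{N,1}=\mathbb P\big(\operatorname{Bin}(N-1,\tfrac12)\ge m\big)\tag{6}$$

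(Wendel, 1962; see Kabluchko and Tarasov, 2026, for a recent treatment). In particular, $p_{n,K}\to0$ as $m\to\infty$ whenever $N\le(2-\varepsilon)m$.

**Theorem 3** (Batch sizes that preserve the threshold)**.**

*(a) For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that $nK\ge(2+\varepsilon)m$ and $n\ge C_\varepsilon\log(2K)$ imply $p^{\rm sym}_{n,K}(m)\ge1-e^{-c_\varepsilon n}$.*

*(b) For every $A>0$ there is $\varepsilon>0$ such that $p^{\rm sym}_{n,K}(m)\to0$ as $m\to\infty$, uniformly over $n\le A\log m$ and $nK\le(2+\varepsilon)m$.*

Thus $(2+o(1))m$ samples suffice for all symmetric laws precisely when $n/\log m\to\infty$. For smaller batches, even the order of growth changes.

**Theorem 4** (The exponent for fixed batch size)**.** *For every $n\ge2$ there are $c_n,C_n>0$ such that*

$$\begin{aligned}K\le c_n\,m^{n/(n-1)}&\ \Longrightarrow\ p^{\rm sym}_{n,K}(m)<\tfrac12,\\ K\ge C_n\,(m\log 2m)^{n/(n-1)}&\ \Longrightarrow\ p^{\rm sym}_{n,K}(m)\ge\tfrac12.\end{aligned}\tag{7}$$

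Up to logarithms, pairs need $m^2$ samples in the worst case, and triples need $m^{3/2}$. The negative parts of Theorems 3 and 4 come from one example.

**Proposition 1** (A two-scale obstruction)**.** *For every $q\in(0,1)$,*

$$p^{\rm sym}_{n,K}(m)\le(1-q^n)^K+\mathbb P\big(\operatorname{Bin}(nK,q/2)\ge m\big).\tag{8}$$

In the example, a fraction $q$ of the vectors are much longer than the rest. A batch made entirely of long vectors can be cancelled only by other long vectors. By (6), about $2m$ of those are needed.

Proofs are in Appendix D.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical guidance: two separate budgets.** Theorem 2 asks for order $m/\alpha$ samples in total and order $\log(2K)/\alpha$ in each batch. Extra batches cannot always compensate for batches that are too small. In the first example of Appendix C.2, $p_{n,K}\to0$ as $K\to\infty$ with $n$ fixed.

**Relation to ridge regularization.** Adding the ridge penalty of Saravanan and Salla (2026) to (1) always produces a maximizer. Its moment residual is at least the distance from $\mu$ to $\mathcal S$. The results above say when this distance vanishes.

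**Limitations and open directions.** Our guarantees concern exact matching on the sample. They do not bound the population error of the fitted tilt. All batches must come from the same law, so prompt-dependent batches are not covered. We have not removed the logarithmic gap in (7). When $n$ is a constant multiple of $\log m$, Proposition 1 suggests a worst-case threshold of $N\approx2mK^{1/n}$, and we have not proved a matching upper bound.

**Conclusion.** The convex-hull barrier constrains the total sample size. At fixed depth, batches of size logarithmic in the number of constraints are both sufficient and, in the worst case, necessary for exact calibration.

## A Notation and preliminaries

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $|w|=\sum_iw_i$ for a nonnegative vector $w$.

### A.1 Results used without proof

**Hull probabilities.** At depth $\alpha>0$, any $r\ge3m/\alpha$ independent samples contain the origin in their hull with probability greater than $1-2^{-m}$ (Hayakawa et al., 2023, Theorem 14). If $r$ fixed vectors in $\mathbb R^m$ receive independent uniform signs, they lie in a common open halfspace through the origin with probability at most $\mathbb P(\operatorname{Bin}(r-1,\frac12)\le m-1)$. Equality holds in general position (Wendel, 1962), and the inequality follows by perturbation.

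**Random permutations.** If a function $f$ of a uniform permutation of at most $N$ objects changes by at most $L$ under every transposition, then

$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-t^2/(2NL^2)}.\tag{9}$$

This is Azuma's inequality applied as in Maurey (1979). The Hoeffding and Chernoff bounds also hold for sampling without replacement (Hoeffding, 1963).

**Matrix Chernoff** (Tropp, 2012)**.** Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $L$. If $\mathbb ES\succeq aI$, then $S\succeq aI/2$ except with probability $me^{-a/(8L)}$. If $\mathbb ES\preceq aI$, then $S\preceq2aI$ except with probability $me^{-a/(3L)}$.

### A.2 Proof of Lemma 1

The first two conditions are the same by definition. The support function of $\mathcal S-\mu$ is $\sigma(u)=K^{-1}\sum_k\max_iu^\top Z_{ki}$, which gives the third. The objective in (1) lies between $-\sigma(\eta)$ and $-\sigma(\eta)+\log n$. This gives the fourth, and it gives attainment when $\mu\in\operatorname{int}\mathcal S$.

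Translating all the $t_{ki}$ by one vector translates $\mathcal S$, and the boundary of a convex set is Lebesgue-null. By Fubini's theorem, the configurations with $\mu\in\partial\mathcal S$ form a null set. ∎

### A.3 Depth supplies spread-out weights

Define the polytope $\mathcal W:=\{w\in[0,1]^N:\sum_iw_iz_i=0\}$.

**Lemma 2** (Avoiding a set of points)**.** *For every $S\subseteq[N]$ there is $w^S\in\mathcal W$ that vanishes on $S$ and satisfies $|w^S|\ge D(z)-|S|$.*

*Proof.* By linear programming duality, the largest possible total weight equals $\min_u\sum_{i\notin S}(1+u^\top z_i)_+$. For every $u$, at least $D(z)-|S|$ of these terms are at least $1$. ∎

## B Proofs for Section 3 (Rebalancing)

In this appendix, constants depend only on $\gamma$. Set

$$\theta=\frac{\gamma}{100},\qquad\rho=\frac{\theta}{10},\qquad R=\frac{2}{\gamma\rho},\qquad t_0=\frac1{200R}.$$

We will choose a small $\kappa\in(0,\gamma/4)$, then a large integer $b$, and finally the constants $c,C$ of Theorem 1.

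It suffices to treat the case in which $b$ divides $n$. For general $n$, discard the last $n\bmod b(\gamma/2)$ points of each batch. For large $C$ this removes at most $\gamma N/2$ points. Conditionally on the discarded points, the divisible case applies with $\gamma/2$.

Generate the partition in two independent stages. First divide the points uniformly into $M=N/b$ labelled *blocks* of size $b$, and let $\beta(i)$ be the block containing $i$. Then divide the blocks uniformly among the batches. Taking $C$ large ensures $\theta M\ge1$.

Before any randomization, fix the vectors $w^S$ of Lemma 2. Let $\mathcal I$ be the set of coordinates that are not identically zero on $\mathcal W$, and let $w^\circ\in\mathcal W$ maximize $\sum_{i\in\mathcal I}\log w_i$. First-order optimality gives

$$\sum_{i\in\mathcal I}\frac{w_i}{w_i^\circ}\le N\qquad\text{for every }w\in\mathcal W.\tag{10}$$

### B.1 Linear functions that are nearly constant on blocks

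**Lemma 3** (Block rigidity)**.** *If $\kappa$ is small enough and $b$ is large enough, the following holds with probability at least $1-2e^{-cN}$ over the blocks. Whenever $h\in\mathbb R^M$ and $u\in\mathbb R^m$ satisfy*

$$w_i^\circ\,|h_{\beta(i)}-u^\top z_i|\le1\quad\text{for all but at most }\kappa N\text{ indices }i,\tag{11}$$

*at most $\theta M$ entries of $h$ exceed $R$ in absolute value.*

*Proof.* **Step 1 (uniform equidistribution).** Consider triples $(E,U,\varphi)$ with

$$E\subseteq[N],\quad|E|\le\kappa N,\qquad U\subseteq[M],\quad|U|\le2\theta M,\qquad\varphi\in[-1,1]^M.$$

Let $S=E\cup\beta^{-1}(U)$. Then $|S|\le\gamma N/2$, so $|w^S|\ge\gamma N/2$. We claim that, with the stated probability, every triple satisfies

$$\Big|\frac1{|w^S|}\sum_iw_i^S\varphi_{\beta(i)}-\frac1{M-|U|}\sum_{\beta\notin U}\varphi_\beta\Big|\le\rho.\tag{12}$$

Fix a triple and condition on the contents of the blocks in $U$. Then $w^S$ is fixed and vanishes on those blocks. The other points are placed uniformly, so the second term in (12) is the conditional mean of the first. A transposition changes the first term by at most $4/(\gamma N)$. By (9), a deviation larger than $\rho/2$ has probability at most $2e^{-\rho^2\gamma^2N/128}$.

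It is enough to exclude such deviations for $\varphi$ in a $\rho/4$-net in the supremum norm. The number of triples is then at most $(e/\kappa)^{\kappa N}(10/\rho)^{N/b}$. A union bound proves the claim for small $\kappa$ and large $b$.

**Step 2 (comparing two solutions).** Suppose (11) holds with exceptional set $E$, but more than $\theta M$ entries of $h$ exceed $R$ in absolute value. Let $U$ index the $\lceil\theta M\rceil$ largest values of $|h_\beta|$, and let $r=\min_{\beta\in U}|h_\beta|>R$. Split $U=U^+\cup U^-$ by the sign of $h_\beta$. After negating $(h,u)$ if necessary, $|U^+|\ge\theta M/2$. Let $\varphi$ be $h/r$ clipped to $[-1,1]$.

If $w\in\mathcal W$ vanishes on $E$ and $|w|\ge\gamma N/2$, then (10) and (11) give

$$\frac{|\sum_iw_ih_{\beta(i)}|}{r|w|}=\frac{|\sum_iw_i(h_{\beta(i)}-u^\top z_i)|}{r|w|}\le\frac{2}{\gamma r}\le\rho.\tag{13}$$

Outside $U$ we have $\varphi=h/r$. Applying (12) and (13) to $(E,U,\varphi)$ shows that the average of $\varphi$ outside $U$ is at least $-2\rho$. Since $\varphi=1$ on $U^+$, its average outside $U^-$ is at least $\theta/2-2\rho=3\rho$.

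Outside $U^-$ we have $\varphi\le h/r$. Applying (12) and (13) to $(E,U^-,\varphi)$ shows that the same average is at most $2\rho$. This is a contradiction. ∎

### B.2 Changing the mass of one block

**Lemma 4** (Most blocks are movable)**.** *Assume the conclusion of Lemma 3, and let $b\ge8/\kappa$. Let $x\in\mathbb R^N$ satisfy $\|x\|^2\le\kappa N/8$. For all but at most $M/5$ blocks $\beta$, there is $v\in\mathbb R^N$ such that:*

1. *$v_i=0$ whenever $|x_i|>1/2$, and $\sum_iw_i^\circ v_iz_i=0$;*
2. *the sum of $w_i^\circ v_i$ is $1$ on block $\beta$ and $0$ on every other block;*
3. *$\|v\|\le100R$ and $|x^\top v|\le R$.*

We call these blocks *movable at $x$*.

*Proof.* **Step 1 (a quadratic form).** The set $J=\{i:|x_i|>1/2\}$ has at most $\kappa N/2$ elements. Let $\Pi$ be the orthogonal projection onto the subspace defined by condition 1. Define $\Phi:\mathbb R^M\to\mathbb R^N$ by $(\Phi h)_i=w_i^\circ h_{\beta(i)}$, and put $H=\Phi^\top\Pi\Phi$.

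The kernel of $\Pi$ is spanned by the coordinate vectors in $J$ and the vectors $(w_i^\circ u^\top z_i)_i$. Hence for each $h$ there is $u$ with $(\Pi\Phi h)_i=w_i^\circ(h_{\beta(i)}-u^\top z_i)$ for all $i\notin J$. At most $h^\top Hh=\|\Pi\Phi h\|^2$ of these coordinates exceed $1$ in absolute value. Lemma 3 therefore gives

$$h^\top Hh\le\kappa N/2\quad\Longrightarrow\quad\#\{\beta:|h_\beta|>R\}\le\theta M.\tag{14}$$

**Step 2 (bounding the inverse).** For $\tau>0$, draw $h\sim\mathcal N(0,(H+\tau I)^{-1})$. Then $\mathbb E\,h^\top Hh\le M\le\kappa N/8$, so the premise of (14) holds with probability at least $3/4$.

Suppose at least $M/10$ coordinates have variance greater than $(100R)^2$. Each lies in $[-R,R]$ with probability less than $1/100$. By Markov's inequality, with probability at least $49/50$, at least half of them lie outside this interval. Since $M/20>\theta M$, this contradicts (14).

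The diagonal entries of $(H+\tau I)^{-1}$ increase as $\tau\downarrow0$. Thus, for all but $M/10$ blocks, the coordinate vector $\mathbf e_\beta$ lies in the range of $H$ and $(H^+)_{\beta\beta}\le(100R)^2$. Here $H^+$ is the pseudoinverse.

**Step 3 (constructing the vector).** For such a block, set $v=\Pi\Phi H^+\mathbf e_\beta$. Condition 1 holds by construction, and $\Phi^\top v=\mathbf e_\beta$ is condition 2. Also $\|v\|^2=(H^+)_{\beta\beta}$.

Finally, $x^\top v=h_\beta$ for $h=H^+\Phi^\top\Pi x$. The vector $\Pi\Phi h$ is the orthogonal projection of $x$ onto the range of $\Pi\Phi$, so $h^\top Hh\le\|x\|^2$. By (14), requiring $|x^\top v|\le R$ excludes at most $\theta M$ further blocks. ∎

### B.3 Proof of Theorem 1

We maintain weights $w_i=w_i^\circ(1+x_i)$, starting from $x=0$. The *mass* of a block or batch is its total weight. A *move* replaces $x$ by $x+tv$, where $v$ comes from a movable block and $|t|\le t_0$. Freezing the large coordinates is an idea from discrepancy walks (Lovett and Meka, 2015).

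A move changes the mass of that block by $t$. It preserves all other block masses and the equation $\sum_iw_iz_i=0$. Since $\|tv\|\le1/2$, it keeps $x$ in $[-1,1]^N$, so $w\in[0,2]^N$. It increases $\|x\|^2$ by at most $2t_0R+1/4<1$. Lemma 4 therefore remains available for the first $\kappa N/8$ moves.

**Step 1 (equalizing most blocks).** Let $W_\beta$ be the initial block masses, and let $\overline W=|w^\circ|/M>0$. Each $W_\beta$ has mean $\overline W$ and variance at most $b/4$. A transposition changes $\sum_\beta|W_\beta-\overline W|$ by at most $2$. By (9),

$$\sum_\beta|W_\beta-\overline W|\le N/\sqrt b$$

except with probability $2e^{-N/(32b)}$. Assume this bound and the conclusion of Lemma 3.

While more than $M/5$ blocks have mass different from $\overline W$, one of them is movable. Move its mass toward $\overline W$ by $t_0$, or by the remaining gap if that is smaller. This takes at most $N/(t_0\sqrt b)+M$ moves, and Step 3 will use at most $M$ more. Choose $b$ so large that

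$$\frac1{t_0\sqrt b}+\frac2b\le\frac\kappa8.$$

At least $4M/5$ blocks now have mass exactly $\overline W$. Call them *regular*. Let $s>0$ be the current total mass divided by $K$. So far we have not used the assignment of blocks to batches.

**Step 2 (revealing the batch masses).** Each batch has $\ell=n/b$ slots for blocks. Reveal the slots occupied by the irregular blocks and which block occupies each. This determines every batch mass, while the regular blocks remain uniformly permuted among the other slots.

Block masses lie in $[0,2b]$. By Hoeffding's inequality, except with probability $3Ke^{-c'n}$, every batch has at least $\ell/4$ regular slots and has mass within $t_0\ell/40$ of $s$. Take $c\le t_0/(40b)$. Then batch $k$ is within $t_0\ell/20$ of its target $s+e_k$, so $\lceil\ell/20\rceil$ moves in that batch suffice.

**Step 3 (correcting each batch).** Process the batches in order. In each, reveal $\lfloor\ell/4\rfloor$ regular slots one at a time. Whenever the revealed block is movable at the current $x$, move the batch mass toward its target by $t_0$, or by the remaining gap if that is smaller. These moves do not affect other batch masses.

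At every point, $x$ depends only on revealed information. At least $4M/5-M/4>M/2$ regular blocks are unrevealed, and the next block is uniform among them. It is therefore movable with conditional probability at least $3/5$.

The number of movable blocks found in a batch stochastically dominates $\operatorname{Bin}(\lfloor\ell/4\rfloor,3/5)$. It is at least $\lceil\ell/20\rceil$ except with probability $e^{-c'n}$. All the failure probabilities sum to $O(Ke^{-c'n})$. This is at most $e^{-cn}$ when $n\ge C\log(2K)$, for suitable $c$ and $C$. ∎

### B.4 Depth under random signs

**Lemma 5** (Linear depth above Wendel's threshold)**.** *For every $\varepsilon>0$ there are $\gamma,c>0$ with the following property. If $N\ge(2+\varepsilon)m$ and the joint law of $z_1,\dots,z_N\in\mathbb R^m$ is invariant under individual sign changes, then $\mathbb P(D(z)<\gamma N)\le e^{-cN}$.*

*Proof.* Put $j=\lfloor\gamma N\rfloor$. If $D(z)<\gamma N$, some $N-j$ of the vectors lie in an open halfspace through the origin. By Appendix A.1 and Hoeffding's inequality, for small $\gamma$ this has probability at most

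$$\binom Nj\,\mathbb P\big(\operatorname{Bin}(N-j,\tfrac12)\le m\big)\le\Big(\frac e\gamma\Big)^{\gamma N}\exp\Big(-2N\Big(\frac{1-\gamma}2-\frac1{2+\varepsilon}\Big)^2\Big).$$

Choose $\gamma$ small enough that the right side decays exponentially in $N$. ∎

## C Proofs for Section 4 (Depth and the batch size)

### C.1 Sufficiency in Theorem 2

A direct application of Theorem 1 would have constants depending on $\alpha$. To obtain (4), we apply it to differences of sample points, which have constant relative depth.

**Step 1 (depth of the pooled sample).** We use the subsampling argument of Clarkson and Shor (1989). Keep each of the $N$ points independently with probability $1/2$. Given the sample, the kept points miss a least-populated closed halfspace with probability $2^{-D(z)}$. In that case their hull excludes the origin.

On the other hand, at least $N/3$ points are kept except with probability $e^{-N/18}$. For large $C$, these contain at least $\alpha N/(24m)$ disjoint groups of size $\lceil3m/\alpha\rceil$. Each group independently fails to contain the origin in its hull with probability at most $2^{-m}$. Hence

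$$\mathbb P\big(D(z)\le\alpha N/50\big)\le2^{\alpha N/50}\big(e^{-N/18}+2^{-\alpha N/24}\big)\le2e^{-c\alpha N}.$$

This settles $K=1$. From now on let $K\ge2$, and fix a sample with $D(z)>\alpha N/50$. By exchangeability, we may assign its points to batches by an independent uniform permutation.

**Step 2 (approximately equal masses).** Before making that assignment, choose a vertex $w$ of $\mathcal W$ that maximizes $|w|$. Lemma 2 gives $|w|\ge\alpha N/50$. A vertex has at most $m$ coordinates in $(0,1)$. For large $C$, the set $G=\{i:w_i=1\}$ therefore satisfies

$$|G|\ge\alpha N/100,\qquad|w|\le2|G|.$$

Put $g=|G|/K\ge\alpha n/100$. Let $W_k$ be the mass of batch $k$, and let $\overline W=|w|/K$. Fix a small absolute constant $\delta>0$. By Chernoff's bound, except with probability $3Ke^{-c\delta^2g}$, every batch contains at least $g/2$ points of $G$ and satisfies $|W_k-\overline W|\le\delta g$.

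Condition on the positions of all points outside $G$. This determines the masses and leaves $G$ uniformly permuted among its positions. Order the batches so that

$$f_k:=\sum_{l\le k}(W_l-\overline W)\quad\text{satisfies}\quad|f_k|\le\delta g\ \text{ for every }k.$$

This is possible because the deviations sum to zero: whenever the partial sum is nonzero, choose a deviation of the opposite sign next. Note that $f_0=f_K=0$.

**Step 3 (transferring mass).** Let $n'=\lfloor g/8\rfloor$, so $n'\ge g/16$ for large $C$. For each $k$, taken cyclically, reserve $n'$ ordered pairs of $G$-positions directed from batch $k$ to batch $k+1$, and $n'$ pairs directed the other way. Each batch uses $4n'\le g/2$ positions, so all pairs can be disjoint.

To a pair occupied by points $i\to j$, associate the vector $z_j-z_i$. These $2Kn'$ vectors form $2K$ groups of size $n'$. Their joint law is exchangeable and invariant under individual sign changes. For large $C$ we have $2Kn'\ge|G|/8\ge3m$. By Lemma 5, their relative depth is at least an absolute constant $\gamma_0$, except with probability $e^{-c\alpha N}$.

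Apply Theorem 1 with $\gamma_0$, using offset $f_k$ for the forward group and $-f_k$ for the backward group. Its hypotheses hold if $\delta$ is small and $C$ is large. We obtain pair weights $v\in[0,2]$ under which the difference vectors sum to zero.

For each pair $i\to j$, transfer weight $v/2$ from $i$ to $j$. The weights stay nonnegative, since $w_i=1$, and $\sum_iw_iz_i$ stays zero. The net transfer from batch $k$ to batch $k+1$ is $f_k$. The new mass of batch $k$ is thus

$$W_k-f_k+f_{k-1}=\overline W.$$

Dividing by $\overline W$ solves (2). The total failure probability is $O(Ke^{-c\alpha n})$, which gives (4) after adjusting constants. ∎

### C.2 Necessity in Theorem 2

**Batch size.** Fix a unit vector $v$ and $0<t<1/K$. Let $Z=tv$ with probability $\alpha$, and $Z=-v$ otherwise. The depth is $\alpha$. If some batch contains only $-v$, then $\sum_k\max_iv^\top Z_{ki}\le-1+(K-1)t<0$. Hence

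$$p_{n,K}\le\big(1-(1-\alpha)^n\big)^K.$$

If $p_{n,K}\ge1/2$, then $e^{-2\alpha n}\le(1-\alpha)^n\le(\log2)/K\le(2K)^{-1/2}$. This is the first bound in (5).

**Total sample size.** Let $Z$ be standard Gaussian with probability $2\alpha$, and $Z=-v$ otherwise. The depth is again $\alpha$. Almost surely, $v$ and any $m-1$ Gaussian draws are linearly independent. The pooled hull can therefore contain the origin only if there are at least $m$ Gaussian draws. Markov's inequality gives $p_{n,K}\le2\alpha nK/m$, which proves the second bound. ∎

## D Proofs for Section 5 (Symmetric statistics)

### D.1 Proof of Proposition 1

Let $Z=\xi G$, where $G$ is standard Gaussian and, independently, $\xi=1$ with probability $q$ and $\xi=t\in(0,1)$ otherwise. This law is symmetric and has a density. Call a draw *long* if $\xi=1$.

Consider the event that some batch is entirely long and that some $u$ satisfies $u^\top G_{ki}<0$ for all long draws. This event does not depend on $t$. On it, the all-long batch contributes a fixed negative amount to $\sum_k\max_iu^\top Z_{ki}$. Every other batch contributes at most $t\max_{k,i}|u^\top G_{ki}|$. By Lemma 1, the sample is infeasible for all small $t$.

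No batch is entirely long with probability $(1-q^n)^K$. Given that there are $L$ long draws, (6) shows that a suitable $u$ fails to exist with probability at most $\mathbb P(\operatorname{Bin}(L,\frac12)\ge m)$. Average over $L\sim\operatorname{Bin}(nK,q)$ and let $t\downarrow0$. ∎

### D.2 Proof of Theorem 3

For (a), Lemma 5 gives $D(z)\ge\gamma(\varepsilon)N$ except with probability $e^{-cN}$. Apply Theorem 1 with zero offsets, using exchangeability to randomize the partition.

For (b), choose $\varepsilon\in(0,1)$ with $A\log\frac1{1-\varepsilon}\le\frac12$. If $N\le m$, the feasibility probability is zero by (6). Otherwise use (8) with $q=1-\varepsilon$. The first term tends to zero because

$$Kq^n\ge\frac{m}{A\log m}\,m^{-1/2}\longrightarrow\infty.$$

The binomial variable in the second term has mean at most $(1-\varepsilon/2)m$, so that term also tends to zero. ∎

### D.3 Proof of Theorem 4

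**Lower bound.** We may again assume $N>m$. Take $q=m/(2nK)$ in (8). The second term is at most $1/4$ by Markov's inequality. If $K^{n-1}\le\frac12(m/(2n))^n$, then $Kq^n\ge2$, so the first term is at most $e^{-2}$. The sum is less than $1/2$.

**Upper bound.** We prove that every symmetric law satisfies

$$1-p_{n,K}\le K\Big(\frac{Cm\log(2K)}K\Big)^n+\frac1{10K}\qquad(n\ge2),\tag{15}$$

with an absolute constant $C$. This implies the second line of (7).

Feasible configurations form a closed set. By weak approximation, it therefore suffices to treat symmetric laws with bounded support and bounded density. Put $\zeta=1/(C_0\log(2K))$ for a large constant $C_0$. We may assume $m/(K\zeta)\le1/2$, since otherwise (15) is trivial with $C=2C_0$.

**Step 1 (shortening the long vectors).** We use a scatter equation of the type studied by Maronna (1976). Cohen et al. (2015) use similar down-weighting to bound leverage scores.

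Let $\psi(t)=t$ for $t\le\zeta$, and $\psi(t)=\zeta+\zeta\log(t/\zeta)$ for $t>\zeta$. Over positive definite matrices $P$, minimize

$$K\,\mathbb E\,\psi(Z^\top PZ)-\log\det P.$$

Our assumptions bound $\mathbb E\log(u^\top Z)^2$ below uniformly over unit vectors $u$. The first term is therefore at least $K\zeta\log_+\lambda_{\max}(P)-O(1)$. Since $K\zeta>m$, the objective tends to infinity if $\lambda_{\max}(P)\to\infty$ or $\lambda_{\min}(P)\to0$. Hence a minimizer exists.

Feasibility is invariant under invertible linear maps, so we may take the minimizer to be $I$. Define $\omega(z)=\min\{1,\sqrt\zeta/\|z\|\}$ and $Y=\omega(Z)Z$. Since $\psi'(\|z\|^2)=\omega(z)^2$, the first-order condition gives

$$\mathbb E\,YY^\top=I/K,\qquad\|Y\|^2\le\zeta.$$

Call $Z$ *light* if $\omega(Z)=1$. Taking traces shows that $Z$ fails to be light with probability at most $m/(K\zeta)\le1/2$. Thus every batch contains a light point, except with probability $K(m/(K\zeta))^n$.

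**Step 2 (a segment in each batch hull).** If $Z_{k1}$ is light, set

$$d_k=\tfrac12\omega(Z_{k2})(Z_{k2}-Z_{k1}),\qquad a_k=Z_{k1}+d_k.$$

Otherwise set $d_k=0$, and let $a_k$ be the first light point of the batch, or zero if there is none. Whenever the batch has a light point, its hull contains $a_k+[-1,1]d_k$.

We have $\|d_k\|^2\le\zeta$ and $\|a_k\|^2\le3\zeta$. The cross terms in $\mathbb E\,d_kd_k^\top$ vanish by symmetry, so $\mathbb E\,d_kd_k^\top\succeq I/(8K)$.

When $Z_{k1}$ is light, $a_ka_k^\top\preceq2Y_{k1}Y_{k1}^\top+\frac12Y_{k2}Y_{k2}^\top$. The event that the first light point has index $i\ge2$ contributes at most $2^{-(i-1)}I/K$ to $\mathbb E\,a_ka_k^\top$. Hence $\mathbb E\,a_ka_k^\top\preceq4I/K$. By matrix Chernoff, except with probability $2me^{-c/\zeta}$,

$$\Sigma:=\sum_kd_kd_k^\top\succeq I/16,\qquad\sum_ka_ka_k^\top\preceq8I.\tag{16}$$

**Step 3 (cancelling the centers).** On the event (16), define

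$$x_j=-d_j^\top\Sigma^{-1}\sum_ka_k.$$

Then $\sum_j(a_j+x_jd_j)=0$, so it remains to show that every $|x_j|\le1$.

Negating an entire batch negates $(a_k,d_k)$ and preserves both matrices in (16). Condition on the batches up to these $K$ signs. Then $|x_j|$ is the absolute value of a Rademacher sum with variance

$$d_j^\top\Sigma^{-1}\Big(\sum_ka_ka_k^\top\Big)\Sigma^{-1}d_j\le2048\,\zeta.$$

Hoeffding's inequality gives $\max_j|x_j|\le1$ except with probability $2Ke^{-c/\zeta}$. Since $m\le K$, a large $C_0$ makes the failure probabilities of Steps 2 and 3 sum to at most $1/(10K)$. Together with Step 1, this proves (15). ∎
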